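# A Shortest Sequence of Self-Dual Simplex Pivots in Nondegenerate LP, with an Extension to LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukuda, Lüthi and Namiki showed that in a fully nondegenerate LP with optimal basis $B^*$, any basis $B$ can be joined to $B^*$ by $|B^*\setminus B|$ admissible pivots. Such pivots obey sign conditions only. Under the same assumptions, we prove that this smallest possible number is attained by a classical algorithm with ratio tests. For a suitable ordering of the variables, the lexicographic self-dual simplex method started at $B$ meets no ties and stops after exactly $|B^*\setminus B|$ pivots. If $B$ is feasible, all pivots can be made primal and the objective value strictly increasing.

For a nondegenerate feasible LCP with a sufficient matrix, we find a shortest admissible sequence whose bases solve the parametric problem along a whole ray $q+tp$, $t\ge0$, for some $p>0$. For P-matrices this sequence is a run of the parametric form of Lemke's method, with suitably broken ties. The ordering and the vector $p$ depend on the solution. Degenerate problems are covered after perturbation.

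*Key words:* admissible pivots, self-dual simplex method, linear complementarity, covering vector.

## 1. INTRODUCTION

Let a linear program (LP) be written in terms of the nonbasic variables of an arbitrary basis $B$:

$$\text{maximize } c^Tx \quad\text{subject to } Ax\le b,\ x\ge 0, \tag{1}$$

where $A$ is an $m\times d$ matrix. Reaching an optimal basis $B^*$ takes at least $|B^*\setminus B|$ pivots, a number that never exceeds $\min\{m,d\}$.

**Question 1:** How narrow can a class of pivot methods be and still contain a sequence of this length?

For the simplex method, even a polynomial bound would settle the polynomial Hirsch conjecture; see Natura (2026) for recent work. At the other extreme are the *admissible* pivots, which require two signs in the dictionary and no ratio test. Fukuda, Lüthi and Namiki (1997) proved that $|B^*\setminus B|$ admissible pivots suffice when the LP is fully nondegenerate, that is, both primal and dual nondegenerate. They extended this to nondegenerate linear complementarity problems (LCPs) with sufficient matrices.

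Fukuda and Terlaky (1999) obtained a linear bound for LP without nondegeneracy. Forsgren and Wang (2019), also without nondegeneracy, found a sequence of at most $\min\{m,d\}$ pivots whose bases are optimal for a growing chain of subproblems. They note that for general LP they cannot ensure a monotone objective, or pivots of primal type only or of dual type only.

These sequences are constructed for the purpose, and they are not shown to be runs of a standard algorithm. A natural candidate is the self-dual parametric simplex method of Dantzig (1963). It takes a *covering vector* $p=(p_X,p_Y)>0$ and maintains an optimal basis of

$$\text{maximize } (c-tp_X)^Tx \quad\text{subject to } Ax\le b+tp_Y,\ x\ge0 \tag{2}$$

while $t$ decreases to zero. Each step is a primal or dual simplex pivot for (2) and an admissible pivot for (1). Apart from ties, $p$ determines the whole run.

**Question 2:** Is there always a covering vector for which the run is short?

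There are reasons to doubt it. Murty (1978) gave exponential runs for the corresponding LCP method of Lemke (1965). If $B$ is feasible and only the objective is parametrized, one obtains the shadow simplex method, and Black (2024) constructed LPs on which *every* such parametrization gives an exponential run. On the positive side, Adler and Megiddo (1985) and Todd (1986) proved quadratic average-case bounds for lexicographic covering vectors. Pang and Chandrasekaran (1985) found linear bounds for special classes of P-matrices.

We answer Question 2 with the best possible bound for every fully nondegenerate LP that has an optimal solution. A lexicographic covering vector gives exactly $|B^*\setminus B|$ pivots, without ties (Theorem 5). The proof builds on the reduction step of Forsgren and Wang.

That step relies on the block structure of LP. For LCP we replace it with a fixed point argument. This strengthens the LCP theorem of Fukuda, Lüthi and Namiki under its original assumptions (Theorem 8). When the matrix is a P-matrix, it again gives a run of minimum length, now with suitably broken ties.

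Section 2 contains the definitions and the main results. Section 3 treats degenerate problems by perturbation.

## 2. MAIN RESULTS

### 2.1. Notation and the parametric method

Let $E=\{1,\dots,n\}$. Written in the dictionary of any given complementary basis, an LCP asks for $z,w\in\mathbb R^E$ with

$$w=q+Mz,\qquad z,w\ge0,\qquad z_iw_i=0\quad(i\in E).$$

It is *weakly feasible* if the first two conditions can be met. The *subproblem* on $I\subseteq E$ is the LCP with data $(q_I,M_{II})$. Vectors indexed by a subset of $E$ are extended by zeros when needed.

A *basis* is a set $\alpha\subseteq E$ with $M_{\alpha\alpha}$ nonsingular, so the given starting basis is $\emptyset$. For $u\in\mathbb R^E$, the *basic solution* $(z^\alpha(u),w^\alpha(u))$ is the unique solution of

$$w=u+Mz,\qquad w_\alpha=0,\qquad z_{E\setminus\alpha}=0.$$

The vector $v^\alpha(u)=z^\alpha(u)+w^\alpha(u)$ lists the values of the basic variables. It is an invertible linear function of $u$. If $\alpha\subseteq I$, its components in $I$ depend only on $u_I$.

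The basis $\alpha$ is *feasible for $u$* if $v^\alpha(u)\ge0$. We call it *positive* if $z^\alpha_i(q)>0$ for all $i\in\alpha$. The LCP is *nondegenerate* if no vector $v^\alpha(q)$ has a zero component.

A matrix $M$ is *column sufficient* if $u_i(Mu)_i\le0$ for all $i$ implies $u_i(Mu)_i=0$ for all $i$. It is *sufficient* if both $M$ and $M^T$ are column sufficient. It is a *P-matrix* if the same inequalities imply $u=0$. Sufficient matrices and P-matrices are each closed under principal submatrices and principal pivoting, including inversion. Positive semidefinite matrices are sufficient. See Cottle, Pang and Stone (1992) for these facts.

Fix a basis $\alpha$. Let $D_{ij}$ be the coefficient of the $j$th nonbasic variable in the dictionary row of the $i$th basic variable. An *admissible transformation* uses a row $r$ with $v_r^\alpha(q)<0$ and is of one of two types, where $\triangle$ denotes symmetric difference.

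- **Type I** (one pivot): $D_{rr}>0$, and the new basis is $\alpha\triangle\{r\}$.
- **Type II** (two pivots): $D_{rr}=0$, $D_{rs}>0$ and $D_{sr}<0$, and the new basis is $\alpha\triangle\{r,s\}$.

We shall use the theorem that we are going to strengthen.

**Theorem 1** (Fukuda, Lüthi and Namiki, 1997, Theorem 10). *A sufficient, nondegenerate and weakly feasible LCP has exactly one basis $\alpha^*$ feasible for $q$. Some sequence of admissible transformations leads from $\emptyset$ to $\alpha^*$ with exactly $|\alpha^*|$ pivots.*

The *parametric method* with covering vector $p>0$ is Lemke's method in principal pivoting form (see Cottle, Pang and Stone, 1992, Section 4.5). It starts at $\emptyset$, which is feasible for $q+tp$ when $t$ is large. While the current basis $\alpha$ is not feasible for $q$, it performs the following step.

1. Decrease $t$ to the least value $\tau>0$ for which $\alpha$ is feasible for $q+\tau p$. Put $v=v^\alpha(q+\tau p)$, and choose $r$ with $v_r=0$ and $v_r^\alpha(q)<0$.
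2. If $D_{rr}>0$, move to $\alpha\triangle\{r\}$. If $D_{rr}=0$, choose $s$ minimizing $v_s/(-D_{sr})$ among the indices with $D_{sr}<0$, and move to $\alpha\triangle\{r,s\}$. Stop if there is no such index.

A *run* is a sequence of bases generated in this way. It has *no ties* if $r$ and $s$ are always uniquely determined.

**Proposition 2.** *Suppose that an admissible transformation leads from $\alpha$ to $\alpha'$, and that both bases are feasible for $q+\tau p$, where $\tau>0$. Then the transformation is a step of the parametric method at the value $\tau$.*

*Proof.* Put $v=v^\alpha(q+\tau p)$ and $v'=v^{\alpha'}(q+\tau p)$. For type I we have $v'_r=-v_r/D_{rr}$. For type II, row $r$ of the dictionary gives

$$v'_s=-v_r/D_{rs}. \tag{3}$$

In both cases $v,v'\ge0$ forces $v_r=0$. Since $v^\alpha_r(q)<0$, row $r$ is negative for every $t<\tau$. Thus $\tau$ and $r$ are as required in step 1.

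For type II we then have $v'_s=0$, $v'_r=v_s/(-D_{sr})$, and

$$v'_i=v_i+D_{ir}v'_r\qquad(i\ne r,s). \tag{4}$$

The nonnegativity of (4) is the ratio test of step 2. ∎

Theorem 1 by itself does not provide a run, as the next example shows.

**Example 3.** Consider the nondegenerate P-matrix LCP

$$w_1=-1+z_1+2z_2-2z_3,\qquad w_2=-1+z_2,\qquad w_3=2-3z_2+z_3,$$

with solution $z=(1,1,1)$. The sequence $\emptyset,\{1\},\{1,2\},\{1,2,3\}$ is admissible and shortest, but it is not a run for any $p>0$. Its last step would require $3z_2=2+tp_3$, and then $z_1=1-tp_1-2z_2<0$. In contrast, $\emptyset,\{2\},\{2,3\},\{1,2,3\}$ is the run for $p=(2,1,1)$, with steps at $t=1,\frac14,\frac18$.

### 2.2. Linear programming case

Let $X$ index the columns of $A$ and $Y$ its rows. We call $X$ and $Y$ the two *sides* of $E=X\cup Y$. The optimality conditions of (1) form the LCP

$$z=\begin{pmatrix}x\\y\end{pmatrix},\qquad q=\begin{pmatrix}-c\\ b\end{pmatrix},\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.$$

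For $J\subseteq X$ and $R\subseteq Y$, the set $\alpha=J\cup R$ is a basis exactly when $C=A_{RJ}$ is square and nonsingular. In that case

$$W:=M_{\alpha\alpha}^{-1}=\begin{pmatrix}0&-C^{-1}\\ C^{-T}&0\end{pmatrix}. \tag{5}$$

These bases correspond to the LP bases, and $v^\alpha(q)$ lists the basic primal values and the negated reduced costs. So the LP is fully nondegenerate exactly when this LCP is nondegenerate.

A transformation of type II is a single admissible LP pivot. We call it *primal* if row $r$ holds a reduced cost, and *dual* otherwise. The parametric method is the self-dual simplex method for (2). It is called *lexicographic* if, after ordering $E$, it uses $p=(K,K^2,\dots,K^n)$ with $K$ sufficiently large.

The next lemma is a version of Lemma 2.3 of Forsgren and Wang (2019). We keep track of the signs and of the side containing $r$. They make a comparable choice of sign for min-max problems in their Lemma 3.3.

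**Lemma 4.** *Let the LP be fully nondegenerate, and let $\alpha\neq\emptyset$ be a positive basis. Put $\zeta=z^\alpha(q)_\alpha$. There are $r,s\in\alpha$ and $\theta,\mu>0$ with the following properties.*

*(a) The set $\beta=\alpha\setminus\{r,s\}$ is a positive basis, $w^\beta_r(q)=-\theta$, and $w^\beta_s(q)=\mu$.*

*(b) The move from $\beta$ to $\alpha$ is admissible of type II, with row $r$.*

*(c) Every component of $\zeta-\theta We_r$ other than the $s$th is positive.*

*(d) If $b\ge0$, we can take $r\in X$. If $c\le0$, we can take $r\in Y$.*

*Proof.* The matrix $W$ is skew-symmetric and nonzero, so it has a positive entry. Fix a side that contains the column index of such an entry. If $b\ge0$, then $\zeta_J=C^{-1}b_R>0$ shows that $C^{-1}$ has a positive entry, and by (5) we may fix $X$. If $c\le0$, then $\zeta_R=C^{-T}c_J>0$ shows that $C^{-1}$ has a negative entry, and we may fix $Y$. This gives (d).

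Choose $r\in\alpha$ on the fixed side and $s\in\alpha$ on the other side to maximize $W_{sr}/(\zeta_s\zeta_r)$. Put

$$\omega=W_{sr}>0,\qquad \theta=\zeta_s/\omega,\qquad \mu=\zeta_r/\omega,\qquad \xi=\zeta-\theta We_r+\mu We_s .$$

By (5),

$$\xi_i=\begin{cases}\zeta_i-\zeta_sW_{ir}/\omega&\text{on the side of } s,\\ \zeta_i-\zeta_rW_{si}/\omega&\text{on the side of } r.\end{cases}$$

Hence $\xi_r=\xi_s=0$, and the maximal choice gives $\xi\ge0$.

The principal submatrix of $W$ on $(r,s)$ has determinant $\omega^2$. Jacobi's identity gives $\det M_{\beta\beta}=\omega^2\det M_{\alpha\alpha}\neq0$. Moreover $(q+M\xi)_\alpha=-\theta e_r+\mu e_s$, so $\xi=z^\beta(q)$. Nondegeneracy gives $\xi_\beta>0$, which proves (a).

The part of the dictionary of $\beta$ on $(r,s)$ is the Schur complement of $M_{\beta\beta}$ in $M_{\alpha\alpha}$. It therefore equals

$$\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix}^{-1}=\begin{pmatrix}0&1/\omega\\-1/\omega&0\end{pmatrix},$$

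which proves (b). Finally, $\zeta-\theta We_r$ agrees with $\xi$ on the side of $s$ and with $\zeta$ on the side of $r$. This proves (c). ∎

We now show that one covering vector forces all these pivots in succession.

**Theorem 5.** *Let a fully nondegenerate LP have the optimal basis $B^*$, and let $B$ be any basis. There is an ordering of the variables for which the lexicographic self-dual simplex method, started at $B$, has no ties and reaches $B^*$ in exactly $|B^*\setminus B|$ pivots. All these pivots are admissible.*

*If $B$ is feasible, the ordering can be chosen so that all pivots are primal and the value $c^Tx$ of the basic solutions of (1) strictly increases. If $B$ is dual feasible, it can be chosen so that all pivots are dual and this value strictly decreases.*

*Proof.* Let $k=|B^*\setminus B|$, and let $\alpha^*$ correspond to $B^*$. Then $\alpha^*$ is positive and $|\alpha^*|=2k$. Repeated use of Lemma 4 gives positive bases

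$$\emptyset=\alpha_0\subset\alpha_1\subset\dots\subset\alpha_k=\alpha^*,\qquad \alpha_l=\alpha_{l-1}\cup\{r_l,s_l\},$$

with associated numbers $\theta_l,\mu_l>0$. Order $E$ as

$$s_1,r_1,s_2,r_2,\dots,s_k,r_k,$$

followed by the remaining indices in any order. Thus $p_{s_l}=K^{2l-1}$ and $p_{r_l}=K^{2l}$. All limits below are taken as $K\to\infty$.

For $1\le l\le k$,

$$w^{\alpha_{l-1}}_{r_l}(q+tp)=-\theta_l+t\bigl(K^{2l}+O(K^{2l-2})\bigr).$$

Let $t_l$ be the zero of this function. Then $t_l=\theta_lK^{-2l}(1+o(1))$, so $t_1>\dots>t_k>0$ for large $K$. Also

$$t_lp_i\longrightarrow\begin{cases}0& i\in\alpha_{l-1}\cup\{s_l\},\\ \theta_l& i=r_l,\\ +\infty& i\notin\alpha_l.\end{cases} \tag{6}$$

We examine $\alpha_{l-1}$ and $\alpha_l$ at $q+t_lp$. For both bases, $z$ stays bounded by (6). Hence $w_i=q_i+t_lp_i+(Mz)_i\to+\infty$ for every $i\notin\alpha_l$. It remains to check the rows in $\alpha_l$.

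- For $\alpha_{l-1}$, the values in the rows of $\alpha_{l-1}$ tend to the positive numbers $z_i^{\alpha_{l-1}}(q)$. The value in row $s_l$ tends to $\mu_l>0$. The value in row $r_l$ is exactly zero.
- For $\alpha_l$, the values tend to the vector in Lemma 4(c), which is positive outside row $s_l$. The value in row $s_l$ is exactly zero by the identity (3).

For large $K$, both bases are therefore feasible for $q+t_lp$, and each has exactly one zero value. By Proposition 2, the move from $\alpha_{l-1}$ to $\alpha_l$ is a step of the method. The row $r_l$ is the only possible choice in step 1. By (4), a tie in step 2 would give $\alpha_l$ a second zero value. Hence $\alpha_0,\dots,\alpha_k$ is the only run.

If $B$ is feasible, take every $r_l$ in $X$. Pivot $l$ then brings in the variable $x_{r_l}$, whose reduced cost is $\theta_l>0$. Its new value is positive because $\alpha_l$ is positive, so the objective increases. If $B$ is dual feasible, take every $r_l$ in $Y$. The same argument in the dual LP shows that $b^Ty$ decreases, and $b^Ty=c^Tx$ at every basis. ∎

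The intermediate bases are optimal for (2), but they need not be feasible for (1). This is why Theorem 5 is compatible with the lower bound of Black (2024).

### 2.3. LCP case

For a general sufficient matrix we remove several indices at a time. They are selected by the following lemma. When $W$ is a P-matrix, the lemma amounts to the existence of a symmetric equilibrium in the symmetric game with payoffs $W_{ij}/\zeta_i$ (Nash, 1951). For other sufficient matrices such an equilibrium may have payoff zero, and the vector $h$ is needed to deal with this.

**Lemma 6.** *Let $W$ be a nonsingular column sufficient matrix indexed by $\alpha\ne\emptyset$, and let $\zeta>0$. There are $g,h\ge0$ with*

$$g\ne0,\qquad \operatorname{supp}h\subseteq\operatorname{supp}g,\qquad Wh\le0,$$

*such that $\xi=\zeta-Wg+Wh$ is nonnegative and vanishes on $\operatorname{supp}g$.*

*Proof.* Let $H=\{h\ge0: Wh\le0\}$. We first find a nonempty set $T\subseteq\alpha$ such that

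$$h_T=0\quad\text{and}\quad\operatorname{supp}(Wh)\subseteq T\qquad\text{for all }h\in H. \tag{7}$$

If $H=\{0\}$, take $T=\alpha$. Otherwise let $T$ be the union of the supports of $Wh$ over $h\in H$. It is nonempty because $W$ is nonsingular. Given $i\in T$ and $h\in H$, choose $h'\in H$ with $(Wh')_i<0$. Column sufficiency applied to $h+h'$ gives $h_i+h'_i=0$. This proves (7).

Write $\Delta(S)$ for the simplex of probability vectors supported in $S$. For $\pi\in\Delta(\alpha)\setminus H$, define

$$\rho(\pi)=\max_i\frac{(W\pi)_i}{\zeta_i}>0,\qquad \varphi(\pi)=\zeta-\frac{W\pi}{\rho(\pi)}.$$

The map $\varphi$ is continuous. Each $\varphi(\pi)$ is nonnegative and has a zero component.

Let $\mathcal G$ be a finite set of nonzero generators of the cone $H$, empty if $H=\{0\}$. For $a\in\Delta(\alpha)$, put

$$\psi(a)=\sum_{u\in\mathcal G}\Bigl(\prod_{i\in\operatorname{supp}u}a_i\Bigr)u .$$

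Then $\psi$ is continuous, $\psi(a)\in H$, and $\operatorname{supp}\psi(a)\subseteq\operatorname{supp}a$. If $a\in H$, its support contains the support of a generator, so $\psi(a)\ne0$.

Fix $0<\varepsilon<1$. For $(a,a')\in\Delta(\alpha)\times\Delta(T)$, put $\pi=(1-\varepsilon)a+\varepsilon a'$. By (7), $\pi\notin H$. With $x=\varphi(\pi)$ and $f=-W\psi(a)\ge0$, define

$$Z=\{i\in\alpha:x_i=0\},\qquad Z'=\{j\in T: f_jx_i\ge f_ix_j\text{ for all }i\in T\}.$$

The set $Z$ is nonempty. So is $Z'$: it contains every $j\in T$ with $x_j=0$, and if there is none, it contains every maximizer of $f_j/x_j$ over $T$.

Membership in $Z$ and in $Z'$ is a closed condition on $(a,a')$. Thus the correspondence $(a,a')\mapsto\Delta(Z)\times\Delta(Z')$ has a closed graph and nonempty convex values. By the fixed point theorem of Kakutani (1941), there is a pair with

$$\operatorname{supp}a\subseteq Z,\qquad \operatorname{supp}a'\subseteq Z'.$$

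Choose one such pair for each $\varepsilon$.

*Case 1: $\psi(a)\ne0$ for some $\varepsilon$.* Then $f$ is nonzero and supported in $T$. Let $\lambda=\min\{x_i/f_i:f_i>0\}$ and $\xi=x-\lambda f$. Since $0\le\xi\le x$, the vector $\xi$ vanishes on $Z$. For $j\in Z'$, comparison with an index attaining $\lambda$ gives $x_j\le\lambda f_j$, so $\xi_j=0$ as well. Hence $\xi$ vanishes on $\operatorname{supp}\pi$. Take $g=\pi/\rho(\pi)$ and $h=\lambda\psi(a)$.

*Case 2: $\psi(a)=0$ for every $\varepsilon$.* Let $\varepsilon\to0$ along a sequence on which $a$ converges, say to $\bar a$. Then $\psi(\bar a)=0$, so $\bar a\notin H$. Since $\pi\to\bar a$, the equations $a_i\varphi_i(\pi)=0$ give $\bar a_i\varphi_i(\bar a)=0$ for all $i$. Take $g=\bar a/\rho(\bar a)$ and $h=0$. ∎

**Lemma 7.** *Let the LCP be sufficient and nondegenerate, and let $\alpha\ne\emptyset$ be a positive basis. Apply Lemma 6 to $W=M_{\alpha\alpha}^{-1}$ and $\zeta=z^\alpha(q)_\alpha$. Then $\beta=\alpha\setminus\operatorname{supp}g$ is a positive basis, and*

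$$z^\beta(q)=\xi,\qquad w^\beta(q)_\alpha=h-g .$$

*Proof.* The vector $\xi$ is supported in $\beta$, and $(q+M\xi)_\alpha=h-g$ vanishes on $\beta$. This settles the case $\beta=\emptyset$.

Otherwise, the subproblem on $\beta$ is sufficient, nondegenerate and weakly feasible. By Theorem 1 it has a feasible basis $\gamma$. Its basic solution $(z,w)$ has $w_i>0$ for $i\in\beta\setminus\gamma$. For every $i\in\beta$,

$$(z-\xi)_i\,\bigl(M(z-\xi)\bigr)_i=(z_i-\xi_i)w_i=-\xi_iw_i\le0 .$$

By column sufficiency of $M_{\beta\beta}$, all these products vanish. Hence $\xi$ is supported in $\gamma$ and satisfies the equations defining the basic solution of $\gamma$. It follows that $z=\xi$ and $w_\beta=0$. Nondegeneracy now gives $\gamma=\beta$ and $\xi_\beta>0$. ∎

Our main theorem for LCP is the following.

**Theorem 8.** *Let an LCP be sufficient, nondegenerate and weakly feasible, with feasible basis $\alpha^*$. There are a vector $p>0$ and a sequence of admissible transformations from $\emptyset$ to $\alpha^*$, with exactly $|\alpha^*|$ pivots, for which the following statements hold.*

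*(a) The sequence contains bases $\emptyset=\alpha_0\subset\dots\subset\alpha_k=\alpha^*$, and there are numbers $\infty=t_0>t_1>\dots>t_k>t_{k+1}=0$, such that $\alpha_l$ is feasible for $q+tp$ for all real $t\in[t_{l+1},t_l]$.*

*(b) If $M_{\alpha^*\alpha^*}$ is a P-matrix, the whole sequence is a run of the parametric method with covering vector $p$, possibly with ties. This holds in particular if $M$ is a P-matrix or is symmetric positive semidefinite.*

*Proof.* The basis $\alpha^*$ is positive. Repeated use of Lemma 7 gives a strictly increasing chain of positive bases $\emptyset=\alpha_0\subset\dots\subset\alpha_k=\alpha^*$. Let $g^l,h^l$ be the vectors used at $\alpha_l$. We define $p$ on one block $\alpha_l\setminus\alpha_{l-1}$ at a time.

*Claim:* For $l=0,\dots,k$, we can choose $p_{\alpha_l}>0$ and $t_1>\dots>t_l>0$ so that, in the subproblem on $\alpha_l$:

1. $\alpha_j$ is feasible for $q+tp$ on $[t_{j+1},t_j]$ for $j<l$, and $\alpha_l$ is feasible on $[0,t_l]$;
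2. $w^{\alpha_{j-1}}(q+t_jp)$ equals $h^j$ on $\alpha_j$, for $1\le j\le l$.

*Proof of the claim.* The case $l=0$ is empty. Assume the claim for $l-1$. Write $\beta=\alpha_{l-1}$, $\alpha=\alpha_l$ and $G=\alpha\setminus\beta$, and use the notation of Lemma 7. Then $g_G>0$ and $g_\beta=0$.

The vector $\eta=z^\beta(p)$ is already determined by $p_\beta$, and it is supported in $\beta$. For a large number $K$, put

$$p_G=Kg_G-(M\eta)_G,\qquad t_l=1/K .$$

Then $p_G>0$ and $t_l<t_{l-1}$. Since $p_\beta=-(M\eta)_\beta$, we have $p_\alpha=Kg-(M\eta)_\alpha$. In the subproblem on $\alpha$, this gives

$$z^\beta(q+tp)=\xi+t\eta,\qquad w^\beta(q+tp)=h+(tK-1)g, \tag{8}$$

$$z^\alpha(q+tp)=\zeta-tKWg+t\eta. \tag{9}$$

Statement 2 for $j=l$ follows from (8). For $j<l$ it is not affected by the choice of $p_G$.

By (8) and the induction hypothesis, $\beta$ is feasible on $[t_l,t_{l-1}]$. At $t=t_l$, the vector (9) equals $\xi-Wh+\eta/K$. This is nonnegative for large $K$, because $Wh\le0$, $\xi\ge 0$, $\xi_\beta>0$, and $\eta$ is supported in $\beta$. At $t=0$ it equals $\zeta>0$. Hence $\alpha$ is feasible on $[0,t_l]$.

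It remains to check the new rows $i\in G$ for the bases $\alpha_j$ with $j<l-1$. Their values are $q_i+tp_i+(Mz)_i$, where $z=z^{\alpha_j}(q+tp)$ does not depend on $K$. On the interval belonging to $\alpha_j$ we have $t\ge t_{l-1}>0$. The vector $z$ is bounded there, since it is zero for $j=0$ and the other intervals are compact. As $p_i\to\infty$ with $K$, these values are nonnegative for large $K$. This proves the claim.

Apply the claim with $l=k$, and give the indices outside $\alpha^*$ large positive values $p_i$. As in the preceding paragraph, their rows are then nonnegative for each $\alpha_j$ with $j<k$ on its interval, and for $\alpha^*$ at $t_k$. They are also nonnegative for $\alpha^*$ at $t=0$, hence on $[0,t_k]$. (If $k=0$, any $p>0$ will do.) This gives the feasibility statement in (a).

We next join $\beta=\alpha_{l-1}$ to $\alpha_l$ by admissible transformations. Restrict the dictionary of $\beta$, with right-hand side $q$, to the rows and columns in $G=\alpha_l\setminus\beta$. This defines a sufficient LCP. Its dictionaries are the restrictions of the dictionaries of the bases between $\beta$ and $\alpha_l$. It is therefore nondegenerate, and $G$ is a feasible basis for it because $\alpha_l$ is positive.

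Theorem 1 now gives admissible transformations from $\beta$ to $\alpha_l$ with $|G|$ pivots. They are admissible in the original LCP as well. Concatenating these sequences gives $|\alpha^*|$ pivots and proves (a).

For (b), each $W=M_{\alpha_l\alpha_l}^{-1}$ is a P-matrix, so $h^l\ge0$ and $Wh^l\le0$ force $h^l=0$. By statement 2, the basic solution of $\alpha_{l-1}$ at $q+t_lp$ has $w=0$ on all of $\alpha_l$. It is therefore the basic solution of every basis between $\alpha_{l-1}$ and $\alpha_l$. All these bases are feasible for $q+t_lp$, and Proposition 2 shows that every transformation is a step of the parametric method.

Finally, if $M$ is symmetric positive semidefinite, its nonsingular principal submatrix $M_{\alpha^*\alpha^*}$ is positive definite, and hence a P-matrix. ∎

## 3. LEXICOGRAPHIC PERTURBATION

As in Fukuda, Lüthi and Namiki (1997), degenerate problems can be treated by the standard perturbation

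$$q(\delta)=q+(\delta,\delta^2,\dots,\delta^n)^T .$$

For an LP this slightly increases $b$ and slightly decreases $c$.

**Theorem 9.** *Let an LCP be sufficient and weakly feasible. For every sufficiently small $\delta>0$, Theorem 8 applies to $(q(\delta),M)$, and the final basis is feasible for $q$.*

*If an LP has an optimal solution, then for every sufficiently small $\delta>0$, Theorem 5 applies to the perturbed LP. The resulting run has at most $\min\{m,d\}$ pivots and ends at an optimal basis of the original LP.*

*Proof.* Weak feasibility is preserved because $q(\delta)\ge q$. In the LP case, the perturbed primal and dual problems are thus both feasible.

Since $v^\alpha$ is an invertible linear map, each component of $v^\alpha(q(\delta))$ is a nonzero polynomial in $\delta$. There are finitely many such polynomials, so they all have constant nonzero signs for small $\delta>0$. The perturbed problem is therefore nondegenerate, and its feasible basis does not depend on $\delta$. Letting $\delta\to0$ shows that this basis is feasible for $q$. ∎

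Here the covering vector is chosen after $\delta$. The pivots are admissible for the perturbed problem, and so only *weakly admissible* for the original one. For this reason Theorem 9 does not contain the result of Fukuda and Terlaky (1999).

## 4. CONCLUDING REMARKS

For a fully nondegenerate LP with an optimal solution, the freedom to choose an admissible pivot at every step is not needed to obtain a shortest sequence. One ordering of the variables, fixed at the start, lets the ratio tests of the self-dual simplex method select all the pivots.

These are existence results, since the ordering and the covering vector are constructed from the solution. They do not bound the diameter of polytopes, because the intermediate bases may be infeasible for (1).

The LCP theorem has two further limits. Theorem 8(b) requires a suitable choice among tied rows, and says nothing about a prescribed tie-breaking rule. For a general sufficient matrix, Theorem 8(a) covers the ray $q+tp$ with at most $|\alpha^*|+1$ bases, but we do not show that the pivots between two consecutive ones pass the ratio tests.

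We also leave open whether every solvable degenerate LP has a short self-dual run without perturbation.
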